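# The Kulkarni–Pinkall Metric and the Range of High Order Variational Coil Sensitivity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetic resonance coil sensitivity can be extrapolated beyond the support of its data by minimizing a residual plus a derivative penalty of order $\nu$. The range of this extrapolation as $\nu\to\infty$ is determined here for fast vanishing regularization on large computational domains, in every dimension and for every bounded support of positive measure. It is governed by the reciprocal $R(x)$ of the Kulkarni–Pinkall density of the complement of the support. On the whole space, the worst error at $x$ per unit of penalty seminorm is $(R(x)+o(1))^\nu/\nu!$. The points at which a bounded domain can attain this rate are characterized geometrically. Suppose further that the sensitivity lies in a Hilbert space of functions analytic in a tube of radius $\rho$, that the domains expand with $\nu$, and that the squared data error is at most proportional to the regularization parameter. Then the estimates converge geometrically where $R<\rho$, and for a generic sensitivity they are unbounded on every open set where $R>\rho$. The proof rests on Hermite interpolation along a complex rational curve whose nodes are in electrostatic equilibrium. It also gives the diagonal of the polyharmonic Green function at each point of any bounded open set, up to a power of the order.

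## 1 Introduction

The sensitivity of a surface coil can be measured only where tissue returns a signal. For image correction and parallel reconstruction it is also needed in the gaps of this region and outside it. Keeling and Bammer [13] estimate it from data $mc^*\approx r$ by minimizing

$$J(c)=\int_\Omega|mc-r|^2dx+\mu\sum_{|\alpha|=\nu}\frac{\nu!}{\alpha!}\int_\Omega|\partial^\alpha c|^2dx \tag{1.1}$$

with natural boundary conditions. In their experiments the extrapolation improves as $\nu$ is raised.

Two questions are left by that work. First, its convergence theorem requires the limiting data to fill $\Omega$. The authors point out that this does not happen in practice, and that an analytic $c^*$ need not be recovered from partial data although it is determined by them. Indeed, $\Delta^\nu c=0$ off the support, so a general $c^*$ can be reached only if $\nu\to\infty$. It must then be asked where it is reached. Secondly, they would like an estimate which does not depend on how close $\partial\Omega$ is to the support. It must be asked whether this influence ever disappears.

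In one dimension, the limit $\mu\to0$ fills a gap with a two-point Hermite polynomial, whose convergence is classical [17]. In several dimensions the minimizers are polyharmonic splines, introduced on the whole space by Duchon [6]. Polyharmonic interpolation of analytic data on concentric spheres has been studied by separation of variables [11]. The Green function of $(-\Delta)^\nu$ is explicit on a ball [2], [8], while the estimates for general domains in [15] concern a fixed order. Buoso and Freitas [4] found the large order growth of the first Dirichlet eigenvalue for balls and boxes. The conditioning of analytic continuation in one variable is treated in [5]. None of these works identifies the pointwise rate for a general support. Taylor's formula suggests that the error at $x$ scales with the $\nu$th power of the distance to the support, but this ignores data on the other sides of $x$.

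In this work, the correct length is shown to be

$$R(x)=\sup\Big\{\frac{\tau^2-|x-y_0|^2}{2\tau}:\ \text{the open ball } B(y_0,\tau)\text{ contains } x \text{ and misses the support}\Big\}. \tag{1.2}$$

Its reciprocal is the density of the Möbius invariant metric of Kulkarni and Pinkall [14], [12]. That an empty ball limits the accuracy is easily seen. The main point is the converse: at most $N+1$ points of a support in $\mathbb R^N$ give the same exponential rate as data on the whole complement of the best empty ball or half-space. This holds, for instance, at the center of a triangle with data only near its vertices, where no line through $x$ meets the data on both sides.

The framework is defined in Section 2, and the main results are stated in Section 3. In Section 4, a complex rational curve is passed through $x$ and the decisive points of the support, and an interpolation estimate is derived along it. In Section 5 this estimate is converted into one involving only the two terms of (1.1). The matching lower bounds and the convergence theorems are proved in Section 6. Examples and the application to Green functions are given in Section 7, and Section 8 summarizes the results and their limitations.

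## 2 Variational Formulation

In this section, the standing assumptions are fixed and the geometry of $R$ is described. Let $S\subset\mathbb R^N$, $N\ge1$, be bounded and measurable with $|S|>0$. Let $\Sigma$ be the compact set of points all of whose neighborhoods meet $S$ in positive measure. After removal of a null set, $S\subset\Sigma$. The density points of $S$ are dense in $\Sigma$. The data are real and satisfy

$$m\in L^\infty,\qquad m\ge m_0>0\ \text{ on } S,\qquad m=0\ \text{ off } S,\qquad r\in L^2 . \tag{2.1}$$

The domain $\Omega\supset\Sigma$ is either a bounded Lipschitz domain, such as a rectangle, or $\mathbb R^N$. Write $B_L=B(0,L)$ and

$$|D^ku|^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}|\partial^\alpha u|^2,\qquad |u|_{H^k(\Omega)}^2=\int_\Omega|D^ku|^2dx,\qquad \|u\|_S=\|u\|_{L^2(S)} .$$

Thus $|D^ku|$ is the Euclidean norm of the tensor of all $k$th derivatives. For $\Omega=\mathbb R^N$, $H^\nu(\Omega)$ denotes the functions in $H^\nu_{\rm loc}$ with finite seminorm. On $\mathbb C^N$ the dot product is bilinear and $|\cdot|$ is the Hermitian norm.

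No nonzero polynomial vanishes almost everywhere on $S$. By Poincaré's inequality, $(\|mu\|_S^2+\mu|u|^2_{H^\nu(\Omega)})^{1/2}$ is therefore a Hilbert norm on $H^\nu(\Omega)$ for $\mu>0$, and it controls the local $H^\nu$ norms. Hence $J$ has a unique minimizer $c$, which depends linearly and continuously on $r|_S$. For $c^*\in H^\nu(\Omega)$ put $\delta=\|mc^*-r\|_S$. Testing the optimality condition with $c-c^*$ gives

$$\Big(\|m(c-c^*)\|_S^2+\mu|c-c^*|_{H^\nu(\Omega)}^2\Big)^{1/2}\le\delta+\sqrt\mu\,|c^*|_{H^\nu(\Omega)}. \tag{2.2}$$

With $\hat c(\xi)=\int e^{-ix\cdot\xi}c\,dx$, let $\mathcal A_\rho$ be the Hilbert space of real functions for which

$$\|c\|_\rho^2=(2\pi)^{-N}\int e^{2\rho|\xi|}|\hat c(\xi)|^2d\xi<\infty .$$

These functions are analytic in the tube $|\operatorname{Im}x|<\rho$. Since $(\rho|\xi|)^\nu\le\nu!\,e^{\rho|\xi|}$,

$$|c|_{H^\nu(\mathbb R^N)}\le\nu!\,\rho^{-\nu}\|c\|_\rho . \tag{2.3}$$

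For $B=B(y_0,\tau)$ let $w_B(y)=(\tau^2-|y-y_0|^2)/(2\tau)$. For $x\notin\Sigma$, $R(x)$ is the supremum of $w_B(x)$ over open balls $B\ni x$ disjoint from $\Sigma$. On $\Sigma$ put $R=0$. The following facts hold for any nonempty compact $\Sigma$. The description by inversion is familiar for this metric; cf. [12].

**Lemma 2.1** *The function $R$ is 1-Lipschitz, and $\frac12\operatorname{dist}(x,\Sigma)\le R(x)\le\operatorname{dist}(x,\Sigma)$. For $x\notin\Sigma$, the smallest closed ball containing*

$$K_x=\{0\}\cup\{(y-x)/|y-x|^2:\ y\in\Sigma\}$$

*has radius $1/(2R(x))$. The supremum in (1.2) is attained exactly when $0$ is interior to this ball. Otherwise $x$ lies in an open half-space disjoint from $\Sigma$, at distance $R(x)$ from its boundary.*

*Proof:* Each $\max(w_B,0)$ is 1-Lipschitz and vanishes on $\Sigma$. This gives the Lipschitz property and the upper bound. The largest empty ball centered at $x$ gives the lower bound.

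Now let $x=0\in B(y_0,\tau)$. The inversion $y\mapsto y/|y|^2$ maps the complement of this ball, together with $\infty$, onto the closed ball with center $-y_0/(\tau^2-|y_0|^2)$ and radius $1/(2w_B(0))$. Every closed ball with $0$ in its interior arises in this way. The infimum of the radii of such balls containing $K_x$ is the radius of the smallest enclosing ball, which is unique. This proves the next two claims. Finally, if that ball has center $q$ and $0$ on its boundary, then $|q|=1/(2R(0))$ and $q\cdot y\ge\frac12$ on $\Sigma$. ■

A point $x\notin\Sigma$ is called *screened* if the supremum in (1.2) is attained or if $R(x)=\operatorname{dist}(x,\Sigma)$. By Lemma 2.1, every $x\notin\Sigma$ in the convex hull of $\Sigma$ is screened.

## 3 Analysis of Variational Formulation

In this section, the main results are stated. The stability of extrapolation from $S$ is expressed by the following inequality.

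**Theorem 3.1** *Let $x\in\mathbb R^N$ and $b>R(x)$. There are a neighborhood $U$ of $x$ and constants $L,C,\nu_0$, depending only on $S,x,b$, such that $\Sigma\cup U\subset B_L$ and*

$$\sup_U|u|\le\frac{b^\nu}{\nu!}|u|_{H^\nu(B_L)}+C^\nu\|u\|_S\qquad\text{for all } \nu\ge\nu_0,\ u\in H^\nu(B_L). \tag{3.1}$$

*If $x$ is screened, $L$ can be chosen independently of $b$.*

For $x\in\Omega$ and $\nu>N/2$ define

$$E_\nu(x,\Omega)=\sup\{|u(x)|:\ u=0\text{ a.e. on }S,\ |u|_{H^\nu(\Omega)}\le1\}.$$

By the principle of optimal recovery [9], this is the least worst case error at $x$ of any method which uses exact data on $S$, for sensitivities of unit seminorm. Its rate, and the influence of $\partial\Omega$ on that rate, are described next.

**Theorem 3.2** *Let $x\notin\Sigma$.*

*(a) For every $\Omega\ni x$, $\ \liminf_{\nu\to\infty}(\nu!E_\nu(x,\Omega))^{1/\nu}\ge R(x)$.*

*(b) For each $b>R(x)$ there is an $L$ such that the corresponding upper limit is at most $b$ whenever $\Omega\supset B_L$. In particular, for $\Omega=\mathbb R^N$,*

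$$\lim_{\nu\to\infty}\big(\nu!\,E_\nu(x,\Omega)\big)^{1/\nu}=R(x). \tag{3.2}$$

*(c) If $x$ is screened, there is an $L$ such that (3.2) holds for every $\Omega\supset B_L$. If $x$ is not screened, the inequality in (a) is strict for every bounded $\Omega\ni x$.*

The minimizer $c$ of (1.1) satisfies matching upper and lower bounds under conditions of the form

$$\Omega\supset B_L,\qquad\nu\ge\nu_0,\qquad 0<\nu!\sqrt\mu\le\kappa^\nu . \tag{3.3}$$

**Theorem 3.3** *(a) Let $K$ be compact and $b>\max_KR$. There are $L,\nu_0,\kappa>0$, depending only on $S,m_0,K,b$, such that under (3.3), for all $c^*\in H^\nu(\Omega)$ and all data (2.1),*

$$\max_K|c-c^*|\le\frac{b^\nu}{\nu!}\Big(|c^*|_{H^\nu(\Omega)}+\frac{\delta}{\sqrt\mu}\Big). \tag{3.4}$$

*(b) Let $0<\rho<2R(x)$ and $0<b<R(x)$. There are $L,\nu_0,\kappa>0$, depending only on $S,m_0,x,\rho,b$, such that under (3.3), with exact data $r=mc^*$,*

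$$\sup_{\|c^*\|_\rho\le1}|c(x)-c^*(x)|\ge(b/\rho)^\nu . \tag{3.5}$$

The region of convergence can now be identified. The condition on the data error is the one used in [13, Theorem 3.3].

**Theorem 3.4** *Let $\rho>0$. Assume that each ball is contained in $\Omega_\nu$ for all large $\nu$, that the $m_\nu$ satisfy (2.1) with fixed $S$ and $m_0$, and that $\mu_\nu>0$ with $\nu^2\mu_\nu^{1/\nu}\to0$. For $c^*\in\mathcal A_\rho$, let $r_\nu$ be any data for which $\|m_\nu c^*-r_\nu\|_S^2/\mu_\nu$ is bounded, and let $c_\nu$ be the corresponding minimizers of order $\nu$.*

*(a) For every $c^*\in\mathcal A_\rho$ and every compact $K$,*

$$\limsup_{\nu\to\infty}\Big(\max_K|c_\nu-c^*|\Big)^{1/\nu}\le\frac{\max_KR}{\rho}.$$

*(b) Given a countable subset of $\{R>\rho/2\}$, there is a residual set of $c^*\in\mathcal A_\rho$ for which, at every point $x$ of that subset,*

$$\limsup_{\nu\to\infty}|c_\nu(x)-c^*(x)|^{1/\nu}=\frac{R(x)}\rho .$$

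*Thus $c_\nu\to c^*$ locally uniformly in $\{R<\rho\}$, while for a residual set of $c^*$ the sequence is unbounded on every nonempty open subset of $\{R>\rho\}$.*

## 4 Interpolation along Rational Curves

In this section, $u(x)$ is estimated by the derivatives of $u$ at finitely many points of $\Sigma$ and a remainder of size $R(x)^n/(n-1)!$. Here $\Sigma$ may be any nonempty compact set, and $x\notin\Sigma$.

The nodes of the curve below are placed by an energy argument of Stieltjes type [16]. A quadratic constraint like (4.2), on a sum of simple poles with null residues, also occurs in the pole ansatz for the half-wave maps equation [1].

**Lemma 4.1** *There are a rational map $X$ into $\mathbb C^N$ and a rational function $W$ with the following properties on the Riemann sphere.*

*(i) $X(0)=x$ and $W(0)=R(x)$.*

*(ii) $W$ has at least one and at most $N+1$ zeros. They are simple and lie on the unit circle, and $X$ maps them into $\Sigma$.*

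*(iii) $X$ is regular off the poles of $W$, and $X/W$ is regular at these poles.*

*(iv) $|\operatorname{Im}X|\le|W|$. If the supremum in (1.2) is attained, then $|\operatorname{Im}X|\le\lambda_0|W|$ near the poles of $W$ for some $\lambda_0<1$.*

*Proof:* By translation and scaling, let $x=0$ and $R(x)=\frac12$. The smallest ball containing $K_x$ then has radius $1$ and a center $q$ with $|q|\le1$. The center of a smallest enclosing ball lies in the convex hull of the contact points. So there are distinct points $q_j=q+e_j\in K_x$, at least two and at most $N+1$ in number, and weights $a_j>0$, with

$$|e_j|=1,\qquad\sum a_j=1,\qquad\sum a_je_j=0 .$$

Choose $z_j=e^{i\theta_j}$ to maximize $\sum_{j<k}a_ja_k(1-e_j\cdot e_k)\log|z_j-z_k|$. All coefficients are positive, so a maximum exists and has distinct $z_j$. Differentiation gives

$$\sum_{k\ne j}a_k(1-e_j\cdot e_k)\cot\frac{\theta_j-\theta_k}2=0\qquad\text{for each } j. \tag{4.1}$$

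Define

$$h_j(z)=\frac{z_j+z}{z_j-z},\qquad F=\sum a_jh_j,\qquad V=\sum a_jh_je_j .$$

The function $F^2-V\cdot V=\sum_{j\ne k}a_ja_k(1-e_j\cdot e_k)h_jh_k$ is regular at $\infty$ and has at most simple poles at the $z_j$. Since $h_k(z_j)=i\cot\frac{\theta_j-\theta_k}{2}$, its residues vanish by (4.1). It is therefore constant. From $F(0)=1$ and $V(0)=0$,

$$F^2-V\cdot V\equiv1. \tag{4.2}$$

Now set

$$\begin{aligned}Y&=(F-1)q+V=\sum a_jh_jq_j-q,\\ Z&=|q|^2(F-1)+2q\cdot V+F+1=\sum a_j|q_j|^2h_j+1-|q|^2,\end{aligned}$$

and let $X=Y/Z$, $W=1/Z$. Since $Y(0)=0$ and $Z(0)=2$, (i) holds. Both $Y$ and $Z$ have simple poles at those $z_j$ with $q_j\ne0$, and no other poles. At these points $X(z_j)=q_j/|q_j|^2\in\Sigma$. At most one $q_j$ vanishes, so (ii) and (iii) follow.

By (4.2), $Y\cdot Y=(F-1)Z$. Using $2|\operatorname{Im}X|^2=|X|^2-\operatorname{Re}(X\cdot X)$ gives

$$2|Z|^2|\operatorname{Im}X|^2=|Y|^2-\operatorname{Re}\big((F-1)\bar Z\big)=|V|^2-|F|^2+1 .$$

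Adding $\operatorname{Re}(V\cdot V-F^2+1)=0$ yields

$$|\operatorname{Im}X|^2=\big(1+|\operatorname{Re}V|^2-(\operatorname{Re}F)^2\big)\,|W|^2. \tag{4.3}$$

The numbers $\operatorname{Re}h_j(z)=(1-|z|^2)/|z_j-z|^2$ have a common sign. Hence $|\operatorname{Re}V|\le|\operatorname{Re}F|$, which proves the first part of (iv). This inequality is strict for $1<|z|\le\infty$, because the $e_j$ are distinct. If the supremum in (1.2) is attained, then $|q|<1$ by Lemma 2.1, and $\operatorname{Re}Z\ge1-|q|^2>0$ on the closed unit disc off the $z_j$. All poles of $W$ then lie in $1<|z|\le\infty$, and the second part follows from (4.3). ■

Near its poles the curve leaves every bounded set, and a second tensor norm is needed there. Define

$$|D^nu(y)|_*=\sup_Q|Q(\partial)u(y)|,$$

where $Q$ ranges over the complex homogeneous polynomials of degree $n$ with $|Q|\le1$ on the real unit sphere. The next proof combines Hermite's contour formula with an almost analytic extension by Taylor polynomials; cf. [7].

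**Lemma 4.2** *Let $\lambda>1$. There are at most $N+1$ points $p_j\in\Sigma$, a compact set $\Gamma\subset\mathbb R^N$ containing them and $x$, and a constant $C$, such that for all $n\ge2$ and all $u$ of class $C^n$ near $\Gamma$,*

$$|u(x)|\le C^n\max_{j,\ k<n}\frac{|D^ku(p_j)|}{k!}+\frac{C\,R(x)^n}{(n-1)!}\max_\Gamma\big(|D^nu|+\lambda^n|D^nu|_*\big). \tag{4.4}$$

*If $x$ is screened, the same holds with some $\lambda\in(0,1)$.*

*Proof:* If $R(x)=\operatorname{dist}(x,\Sigma)$, Taylor's formula at a nearest point of $\Sigma$ gives (4.4) for every $\lambda>0$. Otherwise take $X,W$ from Lemma 4.1, and put $\lambda_0=1$ if the supremum in (1.2) is not attained. It suffices to prove (4.4) for each $\lambda>\lambda_0$.

Let $Y_*$ be the value of $X/W$ at a pole of $W$. In every neighborhood of the pole, $W/|W|$ takes all unimodular values. By (iv), $|\operatorname{Im}(e^{i\varphi}Y_*)|\le\lambda_0$ for all $\varphi$, so $|\xi\cdot Y_*|\le\lambda_0$ for all real unit vectors $\xi$. Hence the poles of $W$ have a neighborhood $\mathcal N$, whose closure avoids $0$ and the zeros of $W$, in which $|\xi\cdot X|\le\lambda|W|$ for all such $\xi$.

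Choose a smooth $\chi$ on the sphere with $0\le\chi\le1$, $\chi=0$ near the poles, and $\chi=1$ off $\mathcal N$. Let $y(z)=\chi(z)\operatorname{Re}X(z)$, and let $\Gamma$ be the image of this smooth map. Since $X-y=(1-\chi)X+i\chi\operatorname{Im}X$,

$$|X-y|\le|W|\ \text{ off }\mathcal N,\qquad|\xi\cdot(X-y)|\le\lambda|W|\ \text{ in }\mathcal N. \tag{4.5}$$

Let $T_y$ be the Taylor polynomial of $u$ at $y$ of degree $n-1$. Its derivative with respect to the base point telescopes:

$$\frac{\partial}{\partial y_i}T_y(X)=\frac{((X-y)\cdot\partial)^{n-1}\partial_iu\,(y)}{(n-1)!}, \tag{4.6}$$

where $\partial$ acts only on $u$. Put $f(z)=T_{y(z)}(X(z))$, and let $M$ denote the maximum over $\Gamma$ in (4.4). As $X$ is holomorphic, only the base point contributes to $\partial_{\bar z}f$. By (4.5) and (4.6), in any local coordinate,

$$|\partial_{\bar z}f|\le\frac{C\,M}{(n-1)!}\,|W|^{n-1}|\partial_{\bar z}y|. \tag{4.7}$$

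Here the Cauchy–Schwarz inequality is used off $\mathcal N$. In $\mathcal N$ the definition of $|\cdot|_*$ is applied to the polynomial $((X-y)\cdot\xi)^{n-1}(\partial_{\bar z}y\cdot\xi)$.

Relabel the zeros of $W$ as $z_1,z_2,\dots$, put $p_j=X(z_j)$, and define

$$\omega_0=\frac{z_1\,dz}{z(z_1-z)},\qquad\omega=\Big(\frac{R(x)}{W}\Big)^{n-1}\omega_0 .$$

The form $\omega_0$ has simple poles at $0$ and $z_1$ and is regular elsewhere, including $\infty$. Near a pole of $W$, $f$ is a fixed polynomial in $X$ of degree less than $n$, so $f\omega$ is holomorphic there by (iii).

Apply Stokes' theorem to $f\omega$ on the sphere with small discs about $0$ and the $z_j$ removed, and let the discs shrink. At $0$, $\omega$ has residue $1$ and $f(0)=u(x)$. At $z_j$, $\omega$ has a pole of order at most $n$, and $f=T_{p_j}(X)+O(|z-z_j|^n)$ by (4.6). Therefore

$$\Big|u(x)+\sum_j\operatorname{Res}_{z_j}\big[T_{p_j}(X)\,\omega\big]\Big|\le\frac1{2\pi}\int|\bar\partial f\wedge\omega|\le\frac{C\,M\,R(x)^{n-1}}{(n-1)!}\int|\bar\partial y\wedge\omega_0| .$$

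The last integral is finite and independent of $n$. Computing each residue on a fixed small circle bounds it by the first term of (4.4). ■

## 5 Stability Estimates

In this section, the three quantities on the right of (4.4) are bounded by the two terms of the cost, and Theorem 3.1 is proved.

The following inequality of Brudnyi and Ganzburg [3] is used. If $E\subset B=B(p,t)$ is measurable with $|E|\ge\theta|B|>0$, and $P$ is a polynomial of degree at most $k$, then

$$\sup_B|P|\le(4N/\theta)^k\sup_E|P| . \tag{5.1}$$

Applying real linear functionals extends it to complex and tensor valued $P$. On the unit ball, the sum of the absolute coefficients of a scalar $P$ is at most $C_N^k\sup|P|$, where $C_N$ denotes constants depending only on $N$. Also, $|P|^2\le2\|P\|_{L^2(E)}^2/|E|$ on at least half of $E$. Consequently,

$$\sum_\alpha t^{|\alpha|}\frac{|\partial^\alpha P(p)|}{\alpha!}\le(C_N/\theta)^{k+1}|E|^{-1/2}\|P\|_{L^2(E)} . \tag{5.2}$$

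Given $L\ge1$ with $\Sigma\subset B_L$, write $[u]=|u|_{H^\nu(B_L)}/\nu!$. For a quantity $\Phi$ depending on $u$ and $\nu$, the notation $\Phi\preceq b^\nu$ means that

$$\Phi\le b^\nu[u]+C^\nu\|u\|_S\qquad\text{for all }\nu\ge\nu_0,\ u\in H^\nu(B_L),$$

with $C,\nu_0$ independent of $u$ and $\nu$. Throughout this section, $0<\gamma<\frac12$ and $n=\lfloor(1-\gamma)\nu\rfloor$. Also, $\nu'=\nu-N$, so that $u\in C^{\nu'}(\bar B_L)$, and $\nu$ is so large that $\nu'-(n+N)\ge\gamma\nu/2$.

**Lemma 5.1** *(a) For every $\gamma$ and every $b>0$, $\Sigma$ has an open neighborhood $\Sigma'\subset B_L$ with*

$$\max_{k\le n+N}\ \sup_{\Sigma'}|D^ku|/k!\preceq b^\nu .$$

*(b) For every $\eta>0$ and all sufficiently small $\gamma$,*

$$\max_{n\le k\le n+N}\ \sup_{B_L}|D^ku|/k!\preceq e^{\eta\nu}.$$

*Proof:* Write $u=P+v$ with $\deg P<\nu$, where the derivatives of $v$ of orders $\nu',\dots,\nu-1$ have mean zero on $B_L$ and those of lower order vanish at $0$. Apply Poincaré's inequality $N$ times, and the embedding $H^N\subset C^0$, to each tensor component. This gives $\sup|D^{\nu'}v|\le C|u|_{H^\nu(B_L)}$ with $C$ independent of $\nu$. Taylor's formula then yields

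$$\sup_{B_L}\frac{|D^kv|}{k!}\le C\nu^N\binom{\nu'}kL^{\nu'-k}[u],\qquad k\le\nu'. \tag{5.3}$$

In particular, $\|P\|_S\le\|u\|_S+C^\nu[u]$. By (5.2) with $E=S$, there is a constant $C_1=C_1(S,L)$ with

$$A:=\sup_{B_L}|D^{\nu'}u|/\nu'!\le C_1^\nu\big([u]+\|u\|_S\big). \tag{5.4}$$

For (a), let $0<\varepsilon<\min(1,\operatorname{dist}(\Sigma,\partial B_L))$, and let $p$ be a density point of $S$. Choose $t\le\varepsilon$ such that $S$ fills at least half of $B(p,t)$. Let $T$ be the Taylor polynomial of $u$ at $p$ of degree $\nu'-1$. Then

$$|D^k(u-T)(y)|/k!\le2^\nu|y-p|^{\nu'-k}A .$$

The case $k=0$ and (5.2) give

$$\sum_\alpha t^{|\alpha|}|\partial^\alpha T(p)|/\alpha!\le C_N^\nu\big(t^{\nu'}A+t^{-N/2}\|u\|_S\big).$$

On $B(p,\varepsilon)$, $|D^kT|/k!$ is at most $2^\nu\varepsilon^{\nu'-k}t^{-\nu'}$ times this sum, because $t\le\varepsilon$. Hence for $k\le n+N$,

$$\sup_{B(p,\varepsilon)}|D^ku|/k!\le C_N^\nu\,\varepsilon^{\gamma\nu/2}A+C(N,t)^\nu\|u\|_S .$$

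Fix $\varepsilon$, independently of $p$, with $C_NC_1\varepsilon^{\gamma/2}\le b$. Finitely many of the balls $B(p,\varepsilon)$ cover $\Sigma$. By (5.4), their union serves as $\Sigma'$.

For (b), let $n\le k\le n+N$. Then $\nu'-k\le\gamma\nu$, so the right side of (5.3) is at most $C\nu^N(eL/\gamma)^{\gamma\nu}[u]$. The polynomial $D^kP$ has degree at most $\gamma\nu$. By (5.1) with $E=\Sigma$,

$$\sup_{B_L}|D^kP|\le C(S,L)^{\gamma\nu}\Big(\sup_\Sigma|D^ku|+\sup_{B_L}|D^kv|\Big).$$

Now use (a) with $b=1$, and note that $(C/\gamma)^\gamma\to1$ as $\gamma\to0$. ■

Pointwise, $|D^nu|_*$ can exceed $|D^nu|$ by a factor exponential in $n$. The next lemma shows that, for functions controlled on $S$, this loss can be made arbitrarily small in rate by moving the boundary away. Its cutoff is the binomial one familiar from maximally flat filters [10].

**Lemma 5.2** *Let $\Sigma\subset B_\ell$ and $\eta>0$. There is an $L>2\ell$ such that for all sufficiently small $\gamma$,*

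$$\sup_{B_\ell}|D^nu|_*/n!\preceq e^{\eta\nu}.$$

*Proof:* Let $Q$ be admissible in the definition of $|\cdot|_*$. Put $f=Q(\partial)u$ and $M=\max_{n\le k\le n+N}\sup_{B_L}|D^ku|$. The bound on the coefficients of $Q$ gives $|f|\le C_2^n|D^nu|$ with $C_2=C_2(N)\ge1$.

Fix a smooth radial probability density in the unit ball with nonnegative Fourier transform, and let $\psi$ be its rescaling to radius $L/(4n)$. Define $\phi$ by

$$\hat\phi=\sum_{j=n}^{2n}\binom{2n}j\hat\psi^{\,j}(1-\hat\psi)^{2n-j}.$$

Then $0\le\hat\phi\le1$, and $\phi$ is supported in $\bar B_{L/2}$.

First consider $f-\phi*f$. By Newton's theorem on radial potentials, $(1-\hat\psi)/|\xi|^2$ is the transform of a distribution supported in $\bar B_{L/(4n)}$. Each term of the complementary sum $1-\hat\phi$ contains the factor $(1-\hat\psi)^n$. So $1-\hat\phi=|\xi|^{2n}\hat H$, with $H$ supported in $\bar B_{L/2}$. On $B_{L/2}$, therefore,

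$$f-\phi*f=H*(-\Delta)^nf=(-1)^n\sum_{|\alpha|=n}\frac{n!}{\alpha!}\,H*Q(\partial)\partial^\alpha\big(\mathbf 1_{B_L}\partial^\alpha u\big).$$

Since $|\hat H|\,|Q|\,|\xi|^n\le1$ and $\sum\frac{n!}{\alpha!}\xi^{2\alpha}=|\xi|^{2n}$, the Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|f-\phi*f\|_{L^2(B_{L/2})}\le|u|_{H^n(B_L)} .$$

The same argument applies to $\partial^\beta u$ for $|\beta|\le N$. By Sobolev embedding,

$$\sup_{B_\ell}|f-\phi*f|\le C(N,L)\,M. \tag{5.5}$$

Next consider $\phi*f$. The kernel $\phi$ is the convolution of $n$ copies of $\psi$ with a measure of total variation at most $8^n$. For $k\le n$, its $k$th derivative in any unit direction thus has $L^1$ norm at most $8^n(C_3n/L)^k$, with $C_3=C_3(N)$. Let $P$ be the Taylor polynomial of $\phi*f$ at $0$ of degree $k-1$. As $n^k/k!\le e^n$,

$$\sup_{B_\ell}|\phi*f-P|\le(8eC_2)^n(C_3\ell/L)^kM. \tag{5.6}$$

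Choose $\sigma\in(0,1)$ with $(4N|B_\ell|/|\Sigma|)^\sigma\le e^{\eta/2}$. Then choose $L>\max(1,2\ell)$ with $(L/(C_3\ell))^\sigma\ge8eC_2$, and let $k=\lceil\sigma n\rceil$. The choices of $\sigma$ and $L$ do not involve $\gamma$. By (5.5) and (5.6), $|f-P|\le CM$ on $B_\ell$. Applying (5.1) to $P$ with $E=\Sigma$ gives, uniformly in $Q$,

$$\sup_{B_\ell}|f|\le Ce^{\eta\nu/2}\Big(M+C_2^n\sup_\Sigma|D^nu|\Big).$$

Divide by $n!$ and note that $(n+N)!/n!\le\nu^N$. The claim follows from Lemma 5.1(a) with $b=1/C_2$ and Lemma 5.1(b) with $\eta/4$. ■

*Proof of Theorem 3.1:* For $x\in\Sigma$, use Lemma 5.1(a) with $k=0$. For $x\notin\Sigma$, write $R=R(x)$ and take $\lambda$, $p_j$ and $\Gamma$ as in Lemma 4.2. Choose $\ell$ with $\Sigma\cup\Gamma\subset B_\ell$. For a number $\eta_0>0$, let $L$ be given by Lemma 5.2. With $L$ now fixed, let $\eta>0$, and let $\gamma$ be small enough for Lemma 5.1(b) with $\eta$ and for Lemma 5.2 with $\eta_0$.

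Apply (4.4) to the translates $u(\cdot+s)$, where $|s|$ is so small that $\Gamma+s\subset B_\ell$ and $p_j+s\in\Sigma'$. The points $x+s$ form the neighborhood $U$. By Lemma 5.1(a), a suitable choice of $\Sigma'$ gives the first term of (4.4) an arbitrarily small base. Hence $\sup_U|u|\preceq b^\nu$ whenever

$$b>\max\big\{R^{1-\gamma}e^{\eta},\ (\lambda R)^{1-\gamma}e^{\eta_0}\big\}.$$

Since $\eta$ and $\gamma$ can be decreased without changing $L$, (3.1) holds with this $L$ for every $b>R\max(1,\lambda e^{\eta_0})$. In general, choose $\lambda>1$ and $\eta_0$ at the outset with $\lambda e^{\eta_0}<b/R$. If $x$ is screened, take $\lambda<1$ and $e^{\eta_0}=1/\lambda$. The resulting $L$ serves for all $b>R$. ■

## 6 Sharpness and Convergence

In this section, the lower bounds are established and Theorems 3.2–3.4 are proved.

*Proof of Theorem 3.2:* Let $B\ni x$ be a ball of radius $\tau$ disjoint from $\Sigma$. The function $u=\max(w_B,0)^\nu$ belongs to $H_0^\nu(B)$ and vanishes on $\Sigma$. In $B$,

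$$(-\Delta)^\nu u=\Big(\frac2\tau\Big)^\nu\frac{\nu!\,\Gamma(\nu+N/2)}{\Gamma(N/2)},\qquad\int_Bu\,dy=\Big(\frac\tau2\Big)^\nu\frac{\tau^N\pi^{N/2}\,\nu!}{\Gamma(\nu+N/2+1)},$$

where $\Gamma$ now denotes the Gamma function. Integration by parts gives

$$|u|^2_{H^\nu(\mathbb R^N)}=\frac{\pi^{N/2}\tau^N}{\Gamma(N/2)\,(\nu+N/2)}\,(\nu!)^2 . \tag{6.1}$$

Since $u(x)=w_B(x)^\nu$, (a) follows. Part (b) and the first claim of (c) follow from (a) and Theorem 3.1.

Now let $x$ be unscreened and $\Omega$ bounded. By Lemma 2.1 there are orthonormal coordinates $y=(y',y_N)$ with $\Sigma\subset\{y_N\le0\}$ and $x=(0,R)$, where $R=R(x)$. Since $\operatorname{dist}(x,\Sigma)>R$, the number $d=\frac12\operatorname{dist}(0,\Sigma)$ is positive. Fix $A\ge1$ with $Ad^2>R^2$, and set

$$g(y)=y_N+\varepsilon\big(Ad^2-A|y'|^2-y_N^2\big).$$

On $\Sigma$, either $|y'|\ge d$ or $y_N\le-d$. So $g\le0$ on $\Sigma$ for small $\varepsilon>0$, and $u=\max(g,0)^\nu\in H^\nu(\Omega)$ vanishes there.

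Let $y\in\Omega$ with $g(y)>0$, and let $v=(v',v_N)\in\mathbb C^N$ be a unit vector. Write $g(y+sv)=g_0+g_1s+g_2s^2$, so that

$$g_0=y_N+O(\varepsilon),\qquad g_1=(1-2\varepsilon y_N)v_N-2\varepsilon A\,y'\cdot v',\qquad g_2=-\varepsilon(v_N^2+A\,v'\cdot v').$$

All $O$-terms below are uniform because $\Omega$ is bounded. Extracting the coefficient of $s^\nu$ gives

$$\frac{(v\cdot\partial)^\nu u(y)}{\nu!}=\frac1{2\pi}\int_0^{2\pi}\big(g_1+2\sqrt{g_0g_2}\cos\varphi\big)^\nu d\varphi. \tag{6.2}$$

It is claimed that $|g_1\pm2\sqrt{g_0g_2}|\le1+O(\varepsilon^2)$. After multiplying $v$ by a phase, assume $v_N=\sqrt{1-t^2}$ with $t=|v'|$. If $At^2\ge\frac14$, the modulus is at most $\sqrt{1-t^2}+O(\sqrt\varepsilon)$, which is less than $1$ for small $\varepsilon$. If $At^2<\frac14$, then

$$g_1\pm2\sqrt{g_0g_2}=v_N\big(1-2\varepsilon y_N\pm2i\sqrt{\varepsilon g_0}\big)+O(\varepsilon t+\sqrt\varepsilon\,t^2).$$

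The bracket has squared modulus $1+4\varepsilon(g_0-y_N)+4\varepsilon^2y_N^2=1+O(\varepsilon^2)$. The whole expression therefore has modulus at most

$$1-\tfrac12t^2+O(\varepsilon^2+\varepsilon t+\sqrt\varepsilon\,t^2)\le1+O(\varepsilon^2),$$

as claimed. By convexity, (6.2) is at most $(1+C\varepsilon^2)^\nu$ in modulus.

By orthogonality of the monomials, the mean square of (6.2) over the complex unit sphere equals $\binom{\nu+N-1}{\nu}^{-1}(|D^\nu u(y)|/\nu!)^2$. Hence $|u|_{H^\nu(\Omega)}\le C\nu^N\nu!\,(1+C\varepsilon^2)^\nu$. As $u(x)=g(x)^\nu$,

$$\liminf_{\nu\to\infty}(\nu!E_\nu(x,\Omega))^{1/\nu}\ge\frac{R+\varepsilon(Ad^2-R^2)}{1+C\varepsilon^2},$$

which exceeds $R$ for small $\varepsilon$. ■

The test functions just used are not analytic. The next lemma shows that every linear method with a nearly optimal error bound of order $\nu$ is also subject to the lower bound on $\mathcal A_\rho$.

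**Lemma 6.1** *Let $R=R(x)$, $0<\rho<2R$ and $0<b<R$. There are $\eta>0$ and $\nu_0$ with the following property. Suppose that $\nu\ge\nu_0$, that $\Lambda$ is a bounded linear functional on $L^2(S)$, and that $\mathcal Eu=u(x)-\Lambda(u|_S)$ satisfies*

$$|\mathcal Eu|\le\frac{((1+\eta)R)^\nu}{\nu!}|u|_{H^\nu(\mathbb R^N)} \tag{6.3}$$

*for all Schwartz functions $u$. Then the norm $M$ of $\mathcal E$ on $\mathcal A_\rho$ is at least $(b/\rho)^\nu$.*

*Proof:* Extend $\mathcal E$ to complex functions, which preserves (6.3) and $M$. Fix $\rho<\rho_1<\rho_2<\min(2R,\rho R/b)$. Take a ball $B\ni x$ whose closure misses $\Sigma$ and for which $w=w_B(x)>\rho_2/2$. Such balls exist with $w$ arbitrarily close to $R$. Place the origin at the center of $B$. Its radius satisfies $\tau\ge2w>\rho_2$. Below, $C$ may depend on $B$ and $\eta$, but not on $\nu$ or $\Lambda$. Define

$$u_\zeta(y)=\frac{e^{-y\cdot y}}{y\cdot y-\tau^2\zeta},\qquad\Psi(\zeta)=e^{-|x|^2}-(|x|^2-\tau^2\zeta)\,\Lambda(u_\zeta|_S).$$

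The function $\Psi$ is holomorphic near the closed unit disc. At $t=|x|^2/\tau^2=1-2w/\tau$ it has the value $e^{-|x|^2}$. For $\zeta=e^{2i\varphi}$ with $0<|\varphi|\le\pi/2$, it satisfies $|\Psi(\zeta)|\le2\tau^2|\mathcal Eu_\zeta|$.

For such $\zeta$ put $s=\tau|\sin\varphi|=\frac\tau2|1-\zeta|$. If $y\in\mathbb C^N$ and $p^2=y\cdot y$, then $|\operatorname{Im}p|\le|\operatorname{Im}y|$. Thus for $|\operatorname{Im}y|<s$,

$$|y\cdot y-\tau^2\zeta|=|p-\tau e^{i\varphi}|\,|p+\tau e^{i\varphi}|\ge(s-|\operatorname{Im}y|)^2 .$$

For $0<\sigma<s$, shifting the contour gives $|\hat u_\zeta(\xi)|\le C(s-\sigma)^{-2}e^{-(s+\sigma)|\xi|/2}$, and so

$$\|u_\zeta\|_\sigma\le C(s-\sigma)^{-2-N/2}. \tag{6.4}$$

Let $I$ be the part of the unit circle where $\rho_1\le s\le\rho_2$. On $I$, (6.4) with $\sigma=\rho$ gives $|\Psi|\le CM$. Off $I$, combine (6.3), (2.3) and (6.4) with $\sigma=s/(1+\eta)$ to obtain

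$$|\Psi|\le Cs^{-2-N/2}(R_1/s)^\nu,\qquad R_1=(1+\eta)^2R .$$

Let $h$ be harmonic measure on the circle at the point $t$. Since $\log|1-\zeta|$ is the Poisson integral of its boundary values,

$$\int\log s\,dh=\log\frac{\tau(1-t)}2=\log w .$$

Subharmonicity of $\log|\Psi|$ shows that $M>0$ and that

$$\begin{aligned}-|x|^2&\le h(I)\log M+\nu\int_{I^c}\log\frac{R_1}s\,dh+C\\&\le h(I)\log M+\nu\log\frac{R_1}w-\nu\,h(I)\log\frac R{\rho_2}+C.\end{aligned} \tag{6.5}$$

Moreover,

$$dh=\frac{1-t^2}{(1-t)^2+4t\sin^2\varphi}\,\frac{d\varphi}\pi\ \ge\ \frac{w\tau}{2(w^2+s^2)}\,\frac{d\varphi}\pi,\qquad|ds|\le\tau\,|d\varphi| .$$

Hence $h(I)\ge\frac1\pi\int_{\rho_1}^{\rho_2}\frac{w\,ds}{w^2+s^2}\ge h_0>0$, where $h_0$ is independent of $B$ because $\rho_2/2<w\le R$. By (6.5),

$$\frac{\log M}\nu\ge\log\frac R{\rho_2}-\frac1{h_0}\log\frac{R_1}w-\frac C\nu .$$

The first term exceeds $\log(b/\rho)$. Choose $B$ and $\eta$ so that $R_1/w$ is sufficiently close to $1$, and then choose $\nu_0$. ■

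*Proof of Theorem 3.3:* For (a), fix $b'$ with $\max_KR<b'<b$. By Theorem 3.1 and compactness, (3.1) holds with $K$ and $b'$ in place of $U$ and $b$. Put $G=(|c^*|_{H^\nu(\Omega)}+\delta/\sqrt\mu)/\nu!$. By (2.2) and (3.3),

$$|c-c^*|_{H^\nu(\Omega)}\le\nu!\,G,\qquad\|c-c^*\|_S\le\kappa^\nu G/m_0 .$$

With $\kappa=b'/C$, it follows that $\max_K|c-c^*|\le(1+1/m_0)\,b'^\nu G$. This gives (3.4) for large $\nu$.

For (b), note that with exact data the map $c^*|_S\mapsto c(x)$ extends to a bounded linear functional $\Lambda$ on $L^2(S)$. Part (a), with $K=\{x\}$ and base $(1+\eta)R(x)$, gives (6.3). Lemma 6.1 then gives (3.5). ■

*Proof of Theorem 3.4:* The assumption on $\mu_\nu$ means that $(\nu!\sqrt{\mu_\nu})^{1/\nu}\to0$. Every condition of the form (3.3) therefore holds for large $\nu$, and (a) follows from (3.4) and (2.3).

By linearity and (3.4), the data error changes $c_\nu(x)$ by at most $C^\nu/\nu!$. So it suffices to prove (b) for exact data. Let $\mathcal E_\nu c^*=c^*(x)-c_\nu(x)$, where $R(x)>\rho/2$, and let $0<b<R(x)$. By Theorem 3.3(b), applied with a base between $b$ and $R(x)$, the functionals $(\rho/b)^\nu\mathcal E_\nu$ are unbounded in norm on $\mathcal A_\rho$. By the Banach–Steinhaus theorem, they are unbounded at each $c^*$ of a residual set. Intersecting these sets over the given points $x$ and over rational $b$, and using (a), proves (b). For the final assertion, take a countable dense subset of the open set $\{R>\rho\}$. ■

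## 7 Applications

In this section, the results are illustrated for particular coils and supports, and Lemma 4.2 is applied to the polyharmonic Dirichlet problem.

First let $N=2$, and consider a wire loop whose distance from the image plane exceeds $\rho$. For a source at height $d$, the planar Fourier transform of the Biot–Savart kernel is $O(e^{-d|\xi|})$. Each component of the static field of the loop therefore belongs to $\mathcal A_\rho$. If $\max_KR<b<\rho$, Theorem 3.3(a) gives a Hölder rate on a fixed large rectangle. Specifically, decrease $\kappa$ so that $\kappa<b$. For a small bound $\delta$ on the data error, take $\nu=\lceil\log(1/\delta)/\log(\rho/\kappa)\rceil$ and $\sqrt\mu=\kappa^\nu/\nu!$. Then

$$\max_K|c-c^*|=O(\delta^\theta),\qquad\theta=\frac{\log(\rho/b)}{\log(\rho/\kappa)} .$$

This exponent is not claimed to be optimal.

Next consider the shape of the support.

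- If $\Sigma$ is convex, supporting half-spaces give $R=\operatorname{dist}(\cdot,\Sigma)$, and every exterior point is screened.
- On a bounded component of $\mathbb R^N\setminus\Sigma$, the maximum of $R$ is half the inradius. In the setting of Theorem 3.4, a gap of any shape is thus recovered completely if its inradius is less than $2\rho$. Generically it is not if the inradius exceeds $2\rho$.
- Let $\Sigma\subset\mathbb R^2$ miss the open unit disc and contain the cube roots of unity. Then $R(0)=\frac12$, however small the three patches are. A curve as in Lemma 4.1 is $X_1+iX_2=z$, $X_1-iX_2=z^2$, with $W=(1-z^3)/2$.
- Let $\Sigma=\{1\le|y_1|\le2,\ -1\le y_2\le0\}$ and $x=(0,t)$. For $0\le t<1$, $R(x)=(1+t^2)/2$ and $x$ is screened. For $t\ge1$, $R(x)=t$ and $x$ is not screened, so every bounded domain worsens the rate (3.2).

Finally, let $D\subset\mathbb R^N$ be bounded and open. For $\nu>N/2$, the Dirichlet Green function $G_\nu$ of $(-\Delta)^\nu$ is the reproducing kernel of $H^\nu_0(D)$, so that

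$$G_\nu(x,x)^{1/2}=\sup\{|u(x)|:\ u\in C_c^\infty(D),\ |u|_{H^\nu(D)}\le1\}.$$

Let $R_D(x)$ be the supremum of $w_B(x)$ over balls with $x\in B\subset D$. The growth given by Boggio's formula for a ball extends to every such $D$, with no regularity of the boundary.

**Theorem 7.1** *For each $x\in D$ there is a constant $C=C(D,x)$ such that for all $\nu\ge N+2$,*

$$\frac1C\,\frac{R_D(x)^\nu}{\nu!}\le G_\nu(x,x)^{1/2}\le C\,\nu^{N+1}\,\frac{R_D(x)^\nu}{\nu!}.$$

*Proof:* Take $\Sigma=\partial D$, so that $R(x)=R_D(x)$. Since $x$ lies in the convex hull of $\Sigma$, the supremum in (1.2) is attained, and (6.1) gives the lower bound.

For the upper bound, extend $u\in C_c^\infty(D)$ by zero, and apply (4.4) with $n=\nu-N$ and $\lambda<1$. The first term vanishes. Both $|D^nu|$ and $|D^nu|_*$ are bounded by

$$(2\pi)^{-N}\int|\xi|^n|\hat u|\,d\xi\le C_N\big(|u|_{H^n(D)}+|u|_{H^{n+N}(D)}\big)\le C(D)\,|u|_{H^\nu(D)},$$

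where the last step uses Friedrichs' inequality $N$ times. Since $\nu!/(n-1)!\le\nu^{N+1}$, the claim follows. ■

## 8 Summary

The large order limit of variational sensitivity estimation has been analyzed for an arbitrary bounded data support of positive measure. The length which governs extrapolation is the reciprocal Kulkarni–Pinkall density $R$. Empty balls bound the worst case error from below, and rational curves through at most $N+1$ points of the support bound it from above at the same exponential rate. A sufficiently distant boundary has no effect on this rate at screened points, while every bounded domain worsens it at the other points off the support. For sensitivities in $\mathcal A_\rho$, under the conditions of Theorem 3.4, the estimates converge on $\{R<\rho\}$ and are generically unbounded on every open subset of $\{R>\rho\}$.

Several matters are not settled here. The required size of the domain is not given explicitly, and the exact rate on a tightly fitting domain is not determined. Convergence on the level set $\{R=\rho\}$ is not decided. The divergence result concerns fast vanishing regularization and makes no claim for larger $\mu$. Discretization and rounding errors are not considered.
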